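# Exact Worst-Case Error of the Generalized Variant Support Vector Machine

Claude

*Autonomous unpublished manuscript*

***Abstract*—Many solvers for the support vector machine (SVM) avoid the equality constraint of the dual problem by penalizing the bias. In the generalized variant SVM (GVSVM) the penalty is $b^2/2t$, and the solution is known to approach that of the standard SVM as $t\to\infty$. General perturbation theory supplies either the rate $t^{-1/2}$, or the rate $1/t$ with an unspecified constant that depends on the dataset. In this paper, we determine the exact worst-case error for any number $k$ of classes. Let the data have norm at most $R$, and put $\Lambda=R\cot(\pi/2k)$. Relative to the norm of the SVM bias, the worst-case error of the weights is $1/(2\sqrt t)$ for $t\le\Lambda^2$ and $\Lambda/(t+\Lambda^2)$ for $t\ge\Lambda^2$. The bound does not involve the sample size, the dimension, or the conditioning of the kernel matrix. It covers the Weston–Watkins, Crammer–Singer, and softmax losses, and all nonnegative convex losses in the binary case. For hinge losses and $t$ above a sharp threshold, the worst-case relative error of the bias is $\Lambda^2/(t+\Lambda^2)$, and the closure of the set of possible error pairs is an explicit segment of an ellipse. For two classes, we also prove that no extrapolation of GVSVM hyperplanes improves the worst-case error of the weights.**

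***Index Terms*—Bias term, error bound, generalized variant SVM (GVSVM), multiclass classification, network flow, submodularity.**

## I. Introduction

The support vector machine (SVM) is a standard tool for classification. Given points $x_1,\dots,x_l\in\mathbb R^n$, labels $y_i\in\{-1,1\}$, and a parameter $c>0$, it finds a hyperplane by solving

$$\min_{w,b}\ \frac12\|w\|^2+c\sum_{i=1}^l\big(1-y_i(w^Tx_i+b)\big)_+ \tag{1}$$

where $(\cdot)_+$ is the positive part. Because $b$ is free, the dual variables must satisfy $\sum_iu_iy_i=0$, which prevents a solver from updating one of them at a time.

A common remedy is to penalize the bias. Mangasarian and Musicant [2] added $b^2/2$ to the objective, and Hsu and Lin [3] did the same for several classes. LIBLINEAR [4] appends a constant feature of adjustable size. The generalized variant SVM (GVSVM) of Mohammadi, Mousavi, and Effati [1] is

$$\min_{w,b}\ \frac12\|w\|^2+\frac{b^2}{2t}+c\sum_{i=1}^l\big(1-y_i(w^Tx_i+b)\big)_+ . \tag{2}$$

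Its dual has only the constraints $0\le u_i\le c$, and its solution is

$$w_t=\sum_iu_iy_ix_i,\qquad b_t=t\sum_iu_iy_i. \tag{3}$$

Their main theorem [1, Th. 3] states that the solution and the optimal value of (2) tend to those of (1) as $t\to\infty$. It gives no rate, and its proof takes the solution of (1) to be unique.

Further information is available from other sources. Tsampouka and Shawe-Taylor [5] studied the convergence of the margin for separable data. The selection of a least-norm solution by a vanishing penalty is classical [6]. The dual of (2) is a quadratic penalty problem, and general estimates for such problems [7] control the optimal value to order $1/t$. For the weights, this yields only the order $t^{-1/2}$. Robinson's theorem on polyhedral multifunctions [8] gives the order $1/t$ on each fixed dataset, but its constant and its range of validity depend on that dataset. We know of no earlier $1/t$ bound on the solution that is uniform over datasets.

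This paper makes four contributions.

1) We bound the error of the weights for every $t$, every number of classes, and a broad family of losses. The bound has order $1/t$ and is uniform over datasets.
2) For hinge losses, we obtain corresponding bounds for the bias and the optimal value. No uniqueness or nondegeneracy is assumed.
3) We prove that these bounds are exact for every $t$ and every number of classes, and we determine the joint range of the two errors.
4) For two classes, we prove that $w_t$ is a minimax estimate of the SVM weights among all rules that combine GVSVM hyperplanes with parameters in an interval $[t_0,t]$.

Three tools are borrowed. Cycle cancellation is a standard method in the sensitivity analysis of network flows; see Granot and Veinott [9]. Lemma 1 is a form of the exchange property of L-convex functions [10]. The constant $\cot(\pi/2k)$ is derived from the discrete Wirtinger inequality [11].

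Section II formulates the multiclass problem, Section III proves the error bounds, and Section IV proves their optimality. Section V gives examples that explain the hypotheses. Sections VI and VII contain the discussion and the conclusion.

## II. Multiclass GVSVM

This section defines the family of problems and records the estimate that follows from convexity alone.

### A. Formulation

Let $k\ge2$, let $e_1,\dots,e_k$ be the standard basis of $\mathbb R^k$, and put $V=\{v\in\mathbb R^k:\mathbf 1^Tv=0\}$. For $A\subseteq\{1,\dots,k\}$, write $\mathbf 1_A$ for its indicator vector and $v(A)=\mathbf 1_A^Tv$. Unmarked norms are Euclidean for vectors and Frobenius for matrices. Throughout, $R>0$, $\|x_i\|\le R$ for all $i$, and

$$\gamma=\cot\frac{\pi}{2k},\qquad \Lambda=R\gamma .$$

For $t\in(0,\infty]$, we minimize over $W\in\mathbb R^{k\times n}$ and $b\in\mathbb R^k$ the function

$$P_t(W,b)=\frac12\|W\|^2+\frac1{2t}\|b\|^2+c\sum_{i=1}^l\ell_i(Wx_i+b). \tag{4}$$

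The case $t=\infty$ is the standard machine. A kernel $K$ is covered by working in the span of the feature vectors, with $K(x_i,x_i)\le R^2$.

*Definition 1:* A loss $\ell:\mathbb R^k\to[0,\infty)$ is *admissible* if it is convex, satisfies $\ell(z+\alpha\mathbf 1)=\ell(z)$ for all real $\alpha$, and is submodular:

$$\ell(z\vee z')+\ell(z\wedge z')\le\ell(z)+\ell(z').$$

Here $\vee$ and $\wedge$ are the entrywise maximum and minimum. A nonnegative loss is of *hinge type* if it is a finite sum of functions of the form $\max_{j\in J}(z_j+\alpha_j)-z_y$.

Losses of hinge type are admissible. Indeed, the value of $\max_{j\in J}(z_j+\alpha_j)$ at $z\vee z'$ is the larger of its values at $z$ and $z'$, and its value at $z\wedge z'$ is at most the smaller one. For a label $y$, the principal examples are

$$\sum_{j\ne y}(1+z_j-z_y)_+,\qquad \max_{j\ne y}(1+z_j-z_y)_+,\qquad \log\sum_j\exp(z_j-z_y). \tag{5}$$

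The first two are the Weston–Watkins [12] and Crammer–Singer [13] losses, and they are of hinge type. The third is the softmax loss, which is submodular because its mixed second derivatives are nonpositive.

For $k=2$, the loss $\psi(z_1-z_2)$ is admissible for every convex $\psi:\mathbb R\to[0,\infty)$. To recover (2), take the rows of $W$ to be $\pm w^T/2$, take the two biases to be $\pm b/2$, and use $c/2$ in place of $c$ in (4). Then (4) is half of (2), and all Euclidean norms are divided by $\sqrt2$.

From now on, the losses are admissible and $P_\infty$ attains its minimum. Attainment is automatic for hinge type, since the problem is a convex quadratic program that is bounded below. It also holds for softmax when every class occurs.

For finite $t$, the minimizer $(W_t,b_t)$ is unique. For $t=\infty$, strict convexity in $W$ makes the optimal $W^*$ unique, but the bias need not be unique [14]. For example, in (1) with $x_1=y_1=1$, $x_2=y_2=-1$, and $c<1/2$, every $|b|\le1-2c$ is optimal. We let $b^*$ be the optimal bias of least norm, and write

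$$E=W_t-W^*,\qquad \delta=b_t-b^*,\qquad B=\|b^*\|.$$

### B. Optimality Conditions

Optimality provides subgradients $g_i\in c\,\partial\ell_i(W_tx_i+b_t)$ and $g_i^*\in c\,\partial\ell_i(W^*x_i+b^*)$ with

$$W_t=-\sum_ig_ix_i^T,\quad \frac{b_t}{t}=-\sum_ig_i,\quad W^*=-\sum_ig_i^*x_i^T,\quad 0=\sum_ig_i^*.$$

The losses are constant along $\mathbf 1$, so all subgradients, $b_t$, $b^*$, and the columns of $W_t$ and $W^*$ lie in $V$. With $h_i=g_i-g_i^*$, we have

$$E=-\sum_ih_ix_i^T,\qquad \sum_ih_i=-\frac{b_t}{t}. \tag{6}$$

The next proposition is standard.

*Proposition 1:* For every finite $t>0$,

$$t\|E\|^2\le b_t^T(b^*-b_t)\le\min\big\{\|b_t\|(B-\|b_t\|),\ \|\delta\|(B-\|\delta\|)\big\}. \tag{7}$$

In particular, $\|E\|\le B/(2\sqrt t)$, and $(W_t,b_t)\to(W^*,b^*)$ as $t\to\infty$.

*Proof:* Monotonicity of the subdifferentials and (6) give

$$0\le\sum_ih_i^T(Ex_i+\delta)=-\|E\|^2-\frac1tb_t^T\delta .$$

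This is the first inequality. The second follows from the Cauchy–Schwarz inequality, because $b_t^T(b^*-b_t)=-\delta^Tb^*-\|\delta\|^2$.

The right side of (7) is at most $B^2/4$, so $W_t\to W^*$. Also $\|b_t\|\le B$ and $P_\infty(W_t,b_t)\le P_\infty(W^*,b^*)+B^2/2t$. Every cluster point of $b_t$ is therefore an optimal bias of norm at most $B$, and so equals $b^*$. ■

## III. Theoretical Study of the GVSVM Error

Convexity alone cannot improve the rate $t^{-1/2}$, as Section V-B shows. To go further, we represent the change in the dual variables as a flow between the classes. We then show that cycles of this flow can be discarded, and bound what remains. Below, $\ell'(z;v)$ is the one-sided derivative of $\ell$ at $z$ in the direction $v$.

*Lemma 1:* Let $\ell$ be admissible, let $z,z'\in\mathbb R^k$, and put $\zeta=z-z'$.

1) If $A$ is a nonempty proper set of classes with $\min_{j\in A}\zeta_j>\max_{j\notin A}\zeta_j$, then $\ell'(z;-\mathbf 1_A)+\ell'(z';\mathbf 1_A)\le0$.
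2) If $g\in\partial\ell(z)$ and $g'\in\partial\ell(z')$, then $g-g'$ is a nonnegative combination of vectors $e_j-e_{j'}$ with $j\ne j'$ and $\zeta_j\ge\zeta_{j'}$.

*Proof:* 1) Submodularity applied to $\xi$ and $\xi'+\alpha\mathbf 1$ gives

$$\ell(\xi-r)+\ell(\xi'+r)\le\ell(\xi)+\ell(\xi'),\qquad r=(\xi-\xi'-\alpha\mathbf 1)_+ . \tag{8}$$

Let $\alpha_0=\max_{j\notin A}\zeta_j$ and $0<\epsilon\le\min_{j\in A}\zeta_j-\alpha_0$. Put $v=(\zeta-\alpha_0\mathbf 1)_+$ and $v'=v-\epsilon\mathbf 1_A$. For $(\xi,\xi',\alpha)=(z'+v,z',\epsilon)$, we have $r=v'$. For $(\xi,\xi',\alpha)=(z,z'+v',\alpha_0)$, we have $r=\epsilon\mathbf 1_A$. Thus (8) yields

$$\begin{aligned}\ell(z'+\epsilon\mathbf 1_A)+\ell(z'+v')&\le\ell(z'+v)+\ell(z'),\\ \ell(z-\epsilon\mathbf 1_A)+\ell(z'+v)&\le\ell(z)+\ell(z'+v').\end{aligned}$$

Add these inequalities, divide by $\epsilon$, and let $\epsilon\to0$.

2) Number the classes so that $\zeta_1\ge\dots\ge\zeta_k$, and let $H_j=(g-g')(\{1,\dots,j\})$. Since $g-g'\in V$,

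$$g-g'=\sum_{j<k}H_j(e_j-e_{j+1}).$$

If $\zeta_j>\zeta_{j+1}$, then part 1) with $A=\{1,\dots,j\}$ gives $-H_j\le\ell'(z;-\mathbf 1_A)+\ell'(z';\mathbf 1_A)\le0$. Hence $H_j<0$ is possible only when $\zeta_j=\zeta_{j+1}$. In that case, write the term as $|H_j|(e_{j+1}-e_j)$. ■

For an arc $a$ from class $j$ to class $j'$, put $d_a=e_j-e_{j'}$.

*Lemma 2:* Consider a directed multigraph on $\{1,\dots,k\}$ with no directed cycle and with arc weights $f_a\ge0$. Let $s=\sum_af_ad_a$, and let $m_j$ be the total weight of the arcs incident with $j$. Then $\|m\|\le\gamma\|s\|$.

*Proof:* The discrete Wirtinger inequality [11] states that real numbers $F_0,\dots,F_k$ with $F_0=F_k=0$ satisfy

$$\sum_{j=1}^k(F_j-F_{j-1})^2\ge4\sin^2\frac{\pi}{2k}\sum_{j=1}^{k-1}F_j^2,$$

with equality for $F_j=\sin(\pi j/k)$. Since $\sum_j(F_j+F_{j-1})^2+\sum_j(F_j-F_{j-1})^2=4\sum_jF_j^2$, it is equivalent to

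$$\sum_{j=1}^k(F_j+F_{j-1})^2\le\gamma^2\sum_{j=1}^k(F_j-F_{j-1})^2. \tag{9}$$

Number the vertices so that every arc goes from a smaller index to a larger one. Then $F_j=s_1+\dots+s_j$ is the total weight of the arcs leaving $\{1,\dots,j\}$. Arcs entering $j$ are counted in $F_{j-1}$, and arcs leaving $j$ are counted in $F_j$. Therefore $m_j\le F_{j-1}+F_j$, and (9) completes the proof. ■

In the next two proofs, $\nu_j$ is the norm of the $j$th row of $E$, so that $\|\nu\|=\|E\|$.

*Lemma 3:* For every finite $t>0$, we have $\|E\|\le\Lambda\|b_t\|/t$.

*Proof:* Decompose each $h_i$ by part 2) of Lemma 1, with $\zeta=Ex_i+\delta$. This produces finitely many arcs $a$, each with a weight $f_a\ge0$ and a data point $x_a$, such that

$$d_a^T(Ex_a+\delta)\ge0. \tag{10}$$

By (6),

$$\|E\|^2=-\sum_af_ad_a^TEx_a,\qquad \sum_af_ad_a=-\frac{b_t}{t}.$$

Suppose that the arcs of positive weight contain a directed cycle $C$. Then $\sum_{a\in C}d_a=0$, so (10) gives $\sum_{a\in C}d_a^TEx_a\ge0$. Subtract the smallest weight on $C$ from every weight on $C$. This preserves $\sum_af_ad_a$, does not decrease $-\sum_af_ad_a^TEx_a$, and reduces the number of positive weights.

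After finitely many steps, the arcs of positive weight contain no directed cycle. For the final weights, Lemma 2 gives

$$\|E\|^2\le-\sum_af_ad_a^TEx_a\le R\,m^T\nu\le\Lambda\frac{\|b_t\|}{t}\|E\|.\qquad■$$

The bias needs a separate argument, because $P_\infty$ is not strongly convex in $b$. The argument uses the fact that the relevant slopes of a hinge loss are integers.

*Lemma 4:* Let the losses be of hinge type, and suppose that

$$\|b^*\|_1\le2ct\qquad\text{or}\qquad\|b_t\|_1<2ct. \tag{11}$$

Then $\|\delta\|\le\Lambda\|E\|$.

*Proof:* For every $i$, the $j$th entry of $Ex_i+\delta$ lies in the interval $I_j=[\delta_j-R\nu_j,\ \delta_j+R\nu_j]$. Join two classes when their intervals intersect. We claim that this graph is connected.

Otherwise, there is a nonempty proper set $A$ whose intervals lie strictly to the right of all the others. As $\delta\in V$, this implies $\delta(A)>0$. Define

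$$D=\sum_i\ell_i'(W_tx_i+b_t;-\mathbf 1_A),\qquad D^*=\sum_i\ell_i'(W^*x_i+b^*;\mathbf 1_A).$$

Lemma 1 gives $D+D^*\le0$. Optimality of $b_t$ gives $cD-b_t(A)/t\ge0$, and optimality of $b^*$ gives $D^*\ge0$. Consequently,

$$b^*(A)<b_t(A)\le-ctD^*. \tag{12}$$

For losses of hinge type, $D^*$ is an integer. If $D^*=0$, piecewise linearity shows that $b^*+\epsilon\mathbf 1_A$ is optimal for small $\epsilon>0$. Since $b^*$ has least norm, $b^*(A)\ge0$, which contradicts (12).

If $D^*\ge1$, we use the inequality $\|v\|_1\ge2|v(A)|$ for $v\in V$. Then (12) gives both $\|b^*\|_1>2ct$ and $\|b_t\|_1\ge2ct$, which contradicts (11). The claim follows.

Choose a spanning tree of the graph. Its vectors $d_a$ form a basis of $V$, so its edges can be oriented to give $\delta=\sum_af_ad_a$ with $f_a\ge0$. On an edge joining $j$ and $j'$, we have $|\delta_j-\delta_{j'}|\le R(\nu_j+\nu_{j'})$. An oriented tree has no directed cycle, so Lemma 2 gives

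$$\|\delta\|^2=\sum_af_ad_a^T\delta\le R\,m^T\nu\le\Lambda\|\delta\|\|E\|.\qquad■$$

To state the main theorem, define

$$\varphi(t)=\max_{0\le\lambda\le\Lambda}\frac{\lambda}{t+\lambda^2}=\begin{cases}\dfrac1{2\sqrt t},&t\le\Lambda^2,\\[2mm] \dfrac{\Lambda}{t+\Lambda^2},&t\ge\Lambda^2,\end{cases}$$

and let

$$\mathcal D_t=\{(p,q):\ 0\le q\le\Lambda p,\ \ tp^2\le q(1-q)\}.$$

The set $\mathcal D_t$ is the part of an ellipse cut off by a chord through the origin. If $B=0$, then (7) gives $E=0$ and $\delta=0$, so only $B>0$ needs attention.

*Theorem 1:* Let $0<t<\infty$ and $B>0$.

1) For all admissible losses,
$$\|W_t-W^*\|\le\varphi(t)\,\|b^*\|. \tag{13}$$

2) If the losses are of hinge type and (11) holds, then $(\|E\|/B,\|\delta\|/B)\in\mathcal D_t$. Moreover,
$$\|b_t-b^*\|\le\frac{\Lambda^2}{t+\Lambda^2}\,\|b^*\| \tag{14}$$
and
$$\frac{\|b^*\|^2}{2(t+\Lambda^2)}\le\min P_t-\min P_\infty\le\frac{\|b^*\|^2}{2t}. \tag{15}$$

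*Proof:* 1) If $b_t=0$, then $E=0$ by Lemma 3. Otherwise, put $\lambda=t\|E\|/\|b_t\|$, which is at most $\Lambda$ by the same lemma. Inequality (7) becomes $\lambda^2\|b_t\|/t\le B-\|b_t\|$, so $\|b_t\|\le tB/(t+\lambda^2)$. Hence

$$\|E\|=\frac{\lambda\|b_t\|}{t}\le\frac{\lambda B}{t+\lambda^2}\le\varphi(t)B.$$

2) Put $p=\|E\|/B$ and $q=\|\delta\|/B$. Lemma 4 and (7) show that $(p,q)\in\mathcal D_t$. Therefore $tq^2/\Lambda^2\le q(1-q)$, which gives (14).

The upper bound in (15) follows by evaluating $P_t$ at $(W^*,b^*)$. Since $P_\infty-\|W\|^2/2$ is convex, we have $P_\infty(W_t,b_t)\ge\min P_\infty+\|E\|^2/2$. Also $\|b_t\|\ge(1-q)B\ge0$. Thus

$$\min P_t-\min P_\infty\ge\frac{B^2}{2}\left(\frac{q^2}{\Lambda^2}+\frac{(1-q)^2}{t}\right)\ge\frac{B^2}{2(t+\Lambda^2)}.\qquad■$$

For the problem treated in [1], we have $\Lambda=R$, and the bias can be bounded for every $t$.

*Corollary 1:* Let $(w_t,b_t)$ solve (2), and let $(w^*,b^*)$ be the solution of (1) with least $|b^*|$. Then

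$$\|w_t-w^*\|\le\frac{R|b^*|}{t+R^2}\le\frac{R(1+R\|w^*\|)}{t+R^2}\qquad(t\ge R^2), \tag{16}$$

$$|b_t-b^*|\le\max\left\{\frac{R^2|b^*|}{t+R^2},\ |b^*|-ct\right\}\qquad(t>0). \tag{17}$$

If $t\ge\max\{R^2,|b^*|/c\}$, then each slack variable, and the decision value at each point of norm at most $R$, has error at most $2R^2|b^*|/(t+R^2)$.

*Proof:* The first inequality in (16) is (13). If $|b|>1+R\|w^*\|$, moving $b$ slightly toward zero increases no hinge loss. Hence $|b^*|\le1+R\|w^*\|$.

By (7), $b_t$ lies between $0$ and $b^*$. If $|b_t|\ge ct$, this gives $|b_t-b^*|\le|b^*|-ct$. In the scaling of (2), condition (11) reads "$|b^*|\le ct$ or $|b_t|<ct$," so (14) covers the remaining case. The last assertion follows from (16), (17), and the fact that the hinge loss is 1-Lipschitz. ■

The error can also be driven to zero at a fixed $t$ by recentering the penalty. This is the proximal point method [15], for which Theorem 1 supplies an explicit rate.

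*Corollary 2:* Let the losses be of hinge type and $2ct\ge\sqrt k\,B$. Put $b^{(0)}=0$, and let $(W^{(N+1)},b^{(N+1)})$ minimize $P_\infty(W,b)+\|b-b^{(N)}\|^2/2t$. The distance $\rho_N$ from $b^{(N)}$ to the set of optimal biases satisfies

$$\rho_N\le\left(\frac{\Lambda^2}{t+\Lambda^2}\right)^NB,\qquad \|W^{(N+1)}-W^*\|\le\varphi(t)\rho_N.$$

*Proof:* The losses $\ell_i(\,\cdot+b^{(N)})$ are of hinge type, and their least-norm optimal bias has norm $\rho_N$. By induction, its $\ell_1$ norm is at most $\sqrt k\,B\le2ct$. Apply Theorem 1 to these losses, or (7) if $\rho_N=0$. ■

## IV. Optimality of the Error Bounds

This section shows that Theorem 1 cannot be improved and compares it with earlier estimates.

### A. Worst-Case Datasets

*Theorem 2:* Fix $k\ge2$, $R>0$, $0<t<\infty$, and one of the three losses in (5). For every $(p,q)\in\mathcal D_t$, there is a sequence of datasets, each with $3(k-1)$ points of norm at most $R$ in $\mathbb R^k$, and a sequence of values of $c$, such that $0<\|b^*\|_1\le2ct$ and

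$$\left(\frac{\|E\|}{B},\frac{\|\delta\|}{B}\right)\longrightarrow(p,q).$$

For the two hinge losses, in addition,

$$\frac{\min P_t-\min P_\infty}{B^2}\longrightarrow\frac{p^2}{2}+\frac{(1-q)^2}{2t}.$$

*Proof:* Points with $0<q<\Lambda p$ are dense in $\mathcal D_t$, so it suffices to treat them. Put

$$\lambda=q/p,\qquad r=\lambda/\gamma<R,\qquad\theta=1-q.$$

The condition $tp^2\le q(1-q)$ becomes $q/\lambda^2\le\theta/t$.

*Step 1: The extremal direction.* For $1\le j<k$, let

$$d_j=e_j-e_{j+1},\qquad v_j=\mathbf 1_{\{1,\dots,j\}}-\frac jk\mathbf 1.$$

These are dual bases of $V$, and $\Pi=\sum_jd_jv_j^T$ is the orthogonal projector onto $V$. For a number $\eta>0$ to be fixed below, define

$$M=\sum_j(-1)^jd_jv_j^T,\qquad \beta=\eta\sum_j\sin\frac{\pi j}{k}\,d_j.$$

The entries of $\beta$ decrease, by concavity of the sine on $[0,\pi]$.

If $s=\sum_jF_jd_j$ and $F_0=F_k=0$, then $s_j=F_j-F_{j-1}$ and $(Ms)_j=(-1)^j(F_j+F_{j-1})$. By (9), $\|Ms\|\le\gamma\|s\|$ on $V$, with equality at $\beta$. Since also $M\mathbf 1=0$, we obtain $M^TM\beta=\gamma^2\beta$.

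*Step 2: A limiting problem.* Consider minimizing $Q(\omega,b)=\|\omega\|^2/2+\|b\|^2/2t$ over $\omega,b\in V$ subject to

$$b=\beta-rM^T\omega,\qquad d_j^T(b-\theta\beta)\ge0\quad(1\le j<k). \tag{18}$$

Both $(0,\beta)$ and

$$(\hat\omega,\hat b)=\left(\frac{q}{r\gamma^2}M\beta,\ \theta\beta\right)$$

are feasible. For every feasible $(\omega,b)$,

$$\hat\omega^T(\omega-\hat\omega)+\frac1t\hat b^T(b-\hat b)=\left(\frac\theta t-\frac q{\lambda^2}\right)\beta^T(b-\theta\beta)\ge0,$$

because $\beta$ is a positive combination of the $d_j$. Hence $(\hat\omega,\hat b)$ is the unique minimizer. It satisfies $\|\hat\omega\|=p\|\beta\|$ and $\|\hat b-\beta\|=q\|\beta\|$.

*Step 3: The data.* Let $\mu_j=3\Pi(e_j+e_{j+1})$. In the $k$-dimensional space $\mathbb R\times V$, take the following three points for each $j<k$:

$$\begin{aligned}x_j^+&=\big((-1)^jr,\ \epsilon(\mu_j+v_j-\beta)\big)&&\text{with label }j,\\ x_j^-&=\big((-1)^jr,\ \epsilon(\mu_j-v_j-\beta)\big)&&\text{with label }j+1,\\ x_j^0&=\big(0,\ \epsilon(\mu_j+v_j-\theta\beta)\big)&&\text{with label }j.\end{aligned}$$

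Their norms are at most $R$ when $\epsilon>0$ is small.

We first study the hard-margin problem. It minimizes the quadratic part of (4), subject to the score of each label exceeding every other score by at least one. Projecting $b$ and the columns of $W$ onto $V$ changes no margin and increases no norm. We may therefore write $W=(\omega,U/\epsilon)$ with $\omega,b\in V$ and $U=\Pi U\Pi$. In these variables, the constraints do not depend on $\epsilon$.

Call a constraint *principal* if it compares classes $j$ and $j+1$ at $x_j^+$, $x_j^-$, or $x_j^0$. When $U=\Pi$, the principal constraints read

$$d_j^T\big((-1)^jr\omega+b-\beta\big)=0,\qquad d_j^T(b-\theta\beta)\ge0.$$

Since $Md_j=(-1)^jd_j$, they are equivalent to (18). All other margins are at least $3$ when $U=\Pi$ and $\beta=\omega=b=0$. Fix $\eta$ so small that $(0,\Pi,\beta)$ and $(\hat\omega,\Pi,\hat b)$ satisfy all the constraints.

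*Step 4: The hard-margin solutions.* For any feasible point, adding the principal constraints at $x_j^+$ and $x_j^-$ gives $d_j^TUv_j\ge1$. Thus $\langle U,\Pi\rangle\ge k-1=\|\Pi\|^2$, and

$$\|U\|^2\ge\|\Pi\|^2+\|U-\Pi\|^2.$$

It follows that $(0,\Pi,\beta)$ is the unique solution for $t=\infty$.

Let $(\omega_\epsilon,U_\epsilon,b_\epsilon)$ be the solution for the given finite $t$, and let $G_\epsilon$ be the difference of the two optimal values. Then

$$\frac{\|U_\epsilon-\Pi\|^2}{2\epsilon^2}+Q(\omega_\epsilon,b_\epsilon)\le G_\epsilon\le Q(\hat\omega,\hat b). \tag{19}$$

As $\epsilon\to0$, the pair $(\omega_\epsilon,b_\epsilon)$ stays bounded and $U_\epsilon\to\Pi$. Each cluster point of the pair satisfies (18) and has $Q\le Q(\hat\omega,\hat b)$. Step 2 gives $(\omega_\epsilon,b_\epsilon)\to(\hat\omega,\hat b)$.

Now (19) also gives $\|U_\epsilon-\Pi\|/\epsilon\to0$ and $G_\epsilon\to Q(\hat\omega,\hat b)$. This proves all the asserted limits for the hard-margin problem.

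*Step 5: The three losses.* Fix $\epsilon$. The following arguments apply both to the given $t$ and to $t=\infty$.

For the hinge losses, take $c$ larger than the sum of a set of Lagrange multipliers of the hard-margin problem. Then $P_t$ is at least the Lagrangian everywhere, and strictly larger at infeasible points. The Lagrangian is at least the hard-margin optimal value, and $P_t$ equals the hard-margin objective at feasible points. So the two problems have the same solutions and optimal value. Increasing $c$ ensures $2ct\ge\|\beta\|_1$.

For softmax, we use the margin-maximization argument of [16]. Let $c\to\infty$ and $\tau=\log c$, and let $H$ be the hard-margin optimal value. Evaluating (4) at $\tau$ times the hard-margin solution gives

$$\min P_t\le\tau^2H+l(k-1).$$

At a minimizer, each loss is therefore $O(\tau^2e^{-\tau})$, and each margin is at least $\tau-O(\log\tau)$. After division by $\tau$, the weights are bounded. The biases in $V$ are bounded as well, because every class occurs and all margins are eventually positive.

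Each cluster point of the rescaled minimizers is feasible for the hard-margin problem with objective at most $H$, so it is the hard-margin solution. Division by $\tau$ does not change the two error ratios. Finally, $\|b^*\|_1=O(\log c)\le2ct$ for large $c$. ■

*Corollary 3:* For every $k$, $R$, and $t$, the constant in (13) is optimal for each loss in (5). For the two hinge losses, the constants in (14) and on both sides of (15) are optimal, and $\mathcal D_t$ is exactly the closure of the set of relative error pairs occurring under (11).

*Proof:* The set $\mathcal D_t$ contains $(\lambda,\lambda^2)/(t+\lambda^2)$ for $0\le\lambda\le\Lambda$. Apply Theorem 2 with $\lambda=\min\{\sqrt t,\Lambda\}$ for (13), with $\lambda=\Lambda$ for (14) and the lower bound in (15), and with $\lambda=0$ for the upper bound. The last assertion combines Theorems 1 and 2. ■

### B. Limits of Extrapolation

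On a fixed problem, an error of order $1/t$ can often be reduced by Richardson extrapolation [17], for instance by forming $2w_t-w_{t/2}$. The next theorem shows that this gives no gain in the worst case.

*Theorem 3:* Consider the binary problem (2), and fix $0<t_0\le t$. Let $\hat w$ be any function of $c$, $R$, and the family $(w_\tau,b_\tau)_{t_0\le\tau\le t}$. Then

$$\sup\frac{\|\hat w-w^*\|}{|b^*|}\ge\varphi(t),$$

where the supremum is over $c$ and over three-point planar datasets of radius at most $R$ with $b^*\ne0$. The rule $\hat w=w_t$ attains this bound.

*Proof:* Let $0<r<R$ and $\sigma\in\{-1,1\}$. Give the labels $1,1,-1$ to

$$x_1=(0,0),\qquad x_2=(\sigma r,0),\qquad x_3=\big(\sigma r(1+2\epsilon^2/t),\,-2\epsilon\big).$$

Choose $\epsilon>0$ so small that $\|x_3\|\le R$, and take $c>1/(2\epsilon^2)+1/t_0$.

At $w=(0,1/\epsilon)$ and $b=1$, all three margins equal one. For $\tau\in[t_0,t]$, the multipliers

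$$u_1=\frac1\tau-\frac1t,\qquad u_2=\frac1{2\epsilon^2}+\frac1t,\qquad u_3=\frac1{2\epsilon^2}$$

lie in $[0,c]$ and satisfy (3) with parameter $\tau$. Thus this hyperplane is $(w_\tau,b_\tau)$ for every such $\tau$ and both signs $\sigma$.

Put $\kappa=(1+\epsilon^2r^2/t^2)^{-1}$. The multipliers $u_1=0$ and $u_2=u_3=\kappa/(2\epsilon^2)$ certify that (1) is solved by

$$w^*=\kappa\,(-\sigma r/t,\ 1/\epsilon),\qquad b^*=1+\kappa r^2/t.$$

The bias is unique because $0<u_2<c$.

The rule returns the same $\hat w$ for both signs, while the two vectors $w^*$ are $2\kappa r/t$ apart. For one sign, the relative error is therefore at least $\kappa r/(t+\kappa r^2)$. Let $\epsilon\to0$ and take the supremum over $r<R$. The last assertion is (13). ■

### C. Comparison With Other Bounds

Table I lists the available estimates for the weights. The third row applies [8] to the inclusion $(0,-b_t/t)\in\partial P_\infty(W_t,b_t)$.

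**TABLE I. Estimates of $\|W_t-W^*\|$**

| Source | Losses | Estimate | Range of $t$ |
|---|---|---|---|
| Mohammadi *et al.* [1] | Binary hinge | Tends to zero | $t\to\infty$ |
| Convexity (Proposition 1) | Convex | $B/(2\sqrt t)$ | All $t$ |
| Polyhedral perturbation [8] | Hinge type | $LB/t$, with $L$ depending on the dataset | Above a dataset-dependent value |
| Theorems 1 and 2 | Admissible | $\varphi(t)B$, optimal for each loss in (5) | All $t$ |

## V. Examples

The following examples are solved in closed form and show why the hypotheses of Theorem 1 are needed.

### A. Toy Example

In (2), take three copies of a point $x$ with $\|x\|=R$ and labels $1,1,-1$. As a function of $z=w^Tx+b$, the sum of the losses has slope $-1$ on $(-1,1)$ and a unique minimum at $z=1$. Hence $w^*=0$, $b^*=1$, and

$$w_t=sx,\qquad b_t=ts,\qquad s=\min\left\{c,\frac1{t+R^2}\right\}.$$

Equality holds in (17) for all $c$, $t$, and $R$. If $ct<1$ and $R$ is small, then $|b_t-b^*|=1-ct$ exceeds the right side of (14). Thus the threshold $ct\ge|b^*|$ cannot be lowered by any constant factor.

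With the logistic loss and $x=0$, the same labels give $w_t=w^*=0$ and $b_t\ne b^*=\log2$. So part 2) of Theorem 1 does not extend to all admissible losses.

### B. A Loss That Is Not Submodular

Let $k=3$ and $n=1$, and let $o_1,o_2$ be an orthonormal basis of $V$. Fix $t$. At the two points $x_\pm=\pm1$, use the losses

$$\ell_\pm(z)=\big|(o_1\pm\sqrt t\,o_2)^Tz-1\big|.$$

They are convex and constant along $\mathbf 1$. Both vanish exactly when

$$o_1^Tb+\sqrt t\,o_2^TW=1,\qquad o_1^TW+\sqrt t\,o_2^Tb=0.$$

Thus $W^*=0$ and $b^*=o_1$. For large $c$, the multiplier argument in Step 5 shows that $(W_t,b_t)$ minimizes the quadratic part of (4) under these two equations. This gives $W_t=o_2/(2\sqrt t)$ and $b_t=o_1/2$. Without submodularity, the bound $B/(2\sqrt t)$ is therefore attained for arbitrarily large $t$ with $R=1$.

## VI. Discussion

The authors of [1] advise taking $t$ as large as the machine allows. Theorem 1 shows that a moderate value suffices. For hinge losses under (11), the relative error of the bias is at most $\varepsilon$ once $t\ge\Lambda^2(1-\varepsilon)/\varepsilon$. With a Gaussian kernel, $R=1$, so an error of at most one percent is guaranteed by $t=99$ for two classes and by $t=3947$ for ten classes.

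Since $\Lambda^2\sim4k^2R^2/\pi^2$, the required $t$ grows quadratically with the number of classes, and Corollary 3 shows that this growth is unavoidable over datasets of radius $R$. The customary choice $t=1$ with $R=1$ allows a relative bias error arbitrarily close to $\cos^2(\pi/2k)$.

Lemmas 3 and 4 also give certificates that require no knowledge of $b^*$. For (2), let $s=\sum_iu_iy_i$ at the dual optimum. Then $\|w_t-w^*\|\le R|s|$ always holds, and $|b_t-b^*|\le R^2|s|$ holds whenever $|s|<c$.

All these statements concern exact minimizers. They do not address the convergence speed of the neural network in [1] or of any other solver.

## VII. Conclusion

This paper replaced the limit theorem for the GVSVM by exact worst-case bounds at finite $t$. The bounds hold for any number of classes and are governed by the single constant $R\cot(\pi/2k)$. For hinge losses above a sharp threshold, they determine the joint range of the errors in the weights and the bias. In the binary case, the GVSVM weights are also minimax optimal among all extrapolations of its hyperplanes.

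## References

[1] M. Mohammadi, S. H. Mousavi, and S. Effati, "Generalized variant support vector machine," *IEEE Trans. Syst., Man, Cybern., Syst.*, vol. 51, no. 5, pp. 2798–2809, 2021.

[2] O. L. Mangasarian and D. R. Musicant, "Successive overrelaxation for support vector machines," *IEEE Trans. Neural Netw.*, vol. 10, no. 5, pp. 1032–1037, 1999.

[3] C.-W. Hsu and C.-J. Lin, "A comparison of methods for multiclass support vector machines," *IEEE Trans. Neural Netw.*, vol. 13, no. 2, pp. 415–425, 2002.

[4] R.-E. Fan, K.-W. Chang, C.-J. Hsieh, X.-R. Wang, and C.-J. Lin, "LIBLINEAR: A library for large linear classification," *J. Mach. Learn. Res.*, vol. 9, pp. 1871–1874, 2008.

[5] P. Tsampouka and J. Shawe-Taylor, "Analysis of generic perceptron-like large margin classifiers," in *Proc. ECML*, 2005, doi: 10.1007/11564096_77.

[6] H. Attouch, "Viscosity solutions of minimization problems," *SIAM J. Optim.*, vol. 6, no. 3, pp. 769–806, 1996.

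[7] Q. Tran-Dinh, "Proximal alternating penalty algorithms for constrained convex optimization," arXiv:1711.01367, 2017.

[8] S. M. Robinson, "Some continuity properties of polyhedral multifunctions," *Math. Program. Study*, vol. 14, pp. 206–214, 1981.

[9] F. Granot and A. F. Veinott, Jr., "Substitutes, complements and ripples in network flows," *Math. Oper. Res.*, vol. 10, no. 3, pp. 471–497, 1985.

[10] K. Murota, *Discrete Convex Analysis*. Philadelphia, PA, USA: SIAM, 2003.

[11] K. Fan, O. Taussky, and J. Todd, "Discrete analogs of inequalities of Wirtinger," *Monatsh. Math.*, vol. 59, pp. 73–90, 1955.

[12] J. Weston and C. Watkins, "Support vector machines for multi-class pattern recognition," in *Proc. ESANN*, 1999, pp. 219–224.

[13] K. Crammer and Y. Singer, "On the algorithmic implementation of multiclass kernel-based vector machines," *J. Mach. Learn. Res.*, vol. 2, pp. 265–292, 2001.

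[14] C. J. C. Burges and D. J. Crisp, "Uniqueness of the SVM solution," in *Proc. NIPS*, vol. 12, 2000, pp. 223–229.

[15] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, no. 5, pp. 877–898, 1976.

[16] S. Rosset, J. Zhu, and T. Hastie, "Margin maximizing loss functions," in *Proc. NIPS*, vol. 16, 2003.

[17] F. Bach, "On the effectiveness of Richardson extrapolation in data science," *SIAM J. Math. Data Sci.*, vol. 3, no. 4, pp. 1251–1277, 2021.
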